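# GAUSSIAN PROBABILITY FUNCTIONS OF SEMIALGEBRAIC CONSTRAINTS ARE O-MINIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient formulae make probabilistic constraints accessible to nonlinear programming. In the nonconvex case, the convergence theory of such methods also needs geometric information, which usually comes from definability in an o-minimal structure. The classical theorems on integrals of definable functions exclude the Gaussian density. We prove that all Gaussian probability functions with semialgebraic data are definable in one o-minimal structure. No convexity, smoothness, boundedness, or constraint qualification is assumed, and the dimensions are arbitrary. For such data, the feasible sets have finitely many topological types, a locally Lipschitz probability function has finitely many critical values, and a continuously differentiable one satisfies the Kurdyka–Łojasiewicz inequality. The theorem holds more generally for real exponential integrals with a nonnegative semialgebraic phase whose sublevel sets are bounded.

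**Key words.** probabilistic constraints, chance constraints, o-minimal structures, Kurdyka–Łojasiewicz inequality, exponential integrals, multisummability

**AMS subject classifications.** 90C15, 03C64, 14P10, 40G10

## 1. Introduction

A probabilistic constraint restricts a decision $x\in\mathbb R^n$ by the requirement
$$\varphi(x):=\mathbb P(g(x,\xi)\le 0)\ge p,\tag{1.1}$$
where $\xi$ is an $m$-dimensional random vector and $p$ is a safety level; see [18] for the general theory. For Gaussian $\xi$ and smooth $g$ convex in the second argument, van Ackooij and Henrion [21] expressed $\nabla\varphi$ as an integral over the sphere. They assume $g(x,0)<0$ and a growth condition, which allows the sets $\{z\mid g(x,z)\le0\}$ to be unbounded. Systems and nonsmooth data were treated in [10, 22].

The purpose of these formulae is to solve (1.1) by nonlinear programming, and that purpose raises further questions. Can $\nabla\varphi$ vanish at levels $p<1$ arbitrarily close to one? Can the feasible set have infinitely many components? Can a descent method circle forever? For deterministic polynomial problems, such behavior is ruled out by o-minimality.

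Recall that a *structure* is a collection of subsets of the spaces $\mathbb R^n$ which contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its members, and the functions whose graphs are members, are called *definable*. It is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [23]. The globally subanalytic sets form such a structure, and adding the exponential function gives another one, $\mathbb R_{\mathrm{an,exp}}$ [24].

The obstacle to using this theory for (1.1) is integration. Parametric integrals of globally subanalytic functions are definable in $\mathbb R_{\mathrm{an,exp}}$ [6, 7], but the Gaussian density is not globally subanalytic. Accordingly, the strongest convergence statement in [5] admits truncated Gaussian laws but not Gaussian ones. Kaiser and Ruppert [11] singled out integrals with an exponential factor as the next case to be understood. They proved definability for $m=1$. For $m\ge2$ they considered a fixed globally subanalytic set and a variable variance. They obtained definability while the variance stays away from zero, and an asymptotic expansion at zero.

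In this paper we prove that **$\varphi$ is definable in an o-minimal structure whenever $\xi$ is Gaussian and $g$ is semialgebraic** (Theorem 3.16). This settles the definability problem of [11] for Gaussian measures of semialgebraic families, in all dimensions.

As in [21], we begin with the radial variable. For $\xi\sim\mathcal N(0,I)$,
$$\varphi(x)=(2\pi)^{-m/2}\int_0^\infty e^{-s}\,\operatorname{vol}\{z\mid g(x,z)\le0,\ \|z\|^2\le 2s\}\,ds .$$
The volume continues analytically in $s$, and its singularities may escape to infinity as $x$ varies. The integral then has a divergent expansion. Series that are multisummable in the positive direction generate an o-minimal structure [26], but here the positive direction can be singular. The path may run through singularities, or between a pair such as $\omega=\tau^{-2}\pm i\tau^{-1}$ with $\tau\to0$. Moving it across one of these produces an oscillating factor $e^{-\omega}$.

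Our main step is to construct a quasianalytic class that accommodates both situations. It uses multisummability in the form of Malgrange and Ramis [16] and the idea of Écalle's median summation [9]. We pass to several variables by testing on arcs, as Rolin, Sanz, and Schäfke do [19], and we adapt the monomialization procedure of [2, 20]. A count of valuations going back to Wilkie [27] then verifies Lion's criterion for o-minimality [14]. We first show that smoothness and convexity cannot replace semialgebraicity.

## 2. Potential wildness of probability functions in the absence of semialgebraicity

Proposition 2.2 in [21] produces a point of nondifferentiability from smooth convex data. In fact, such data impose no regularity beyond continuity. Let $\Phi$ be the standard normal distribution function.

**PROPOSITION 2.1.** *Let $h:\mathbb R^n\to(1/2,1)$ be continuous and $\xi\sim\mathcal N(0,I_2)$. There is a $C^\infty$ function $g$, convex in the second argument and with $g(\cdot,0)<0$, such that $\varphi=h$.*

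*Proof.* Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$ with $|\psi''|\le1$. For smooth $b>0$ and $|c_j|<1$, the function
$$g(x,z)=z_2+z_1^2-b(x)+\sum_{j\ge1}c_j(x)\psi(z_1-j)$$
is smooth, convex in $z$, and negative at $z=0$. We have $\varphi=P(b)+\sum_jD_j(b,c_j)$, where $P(b)=\mathbb E\,\Phi(b-\xi_1^2)$ and $D_j$ is the change caused by the $j$th bump.

The map $P$ is a diffeomorphism of $(0,\infty)$ onto an interval containing $[1/2,1)$. Moreover, $D_j(b,0)=0$ and $\partial_cD_j<0$. Hence there are continuous $\delta_j>0$ such that $D_j(b,\cdot)$ takes on $(-1,1)$ every value of modulus below $\delta_j(x)$, provided $|b-P^{-1}(h(x))|\le1$. Choose smooth $h_j\to h$ so close to $h$ that $b:=P^{-1}(h_0)$ meets this proviso and $|h_j-h_{j-1}|<\delta_j$. Solving $D_j(b,c_j)=h_j-h_{j-1}$ gives smooth $c_j$, and the sum telescopes to $h$. ∎

Polynomial data also leave the familiar classes. For $m=1$ and $g(x,z)=xz-1$ we get $\varphi(x)=\Phi(1/|x|)$. This function is not definable in $\mathbb R_{\mathrm{an,exp}}$ [25], and it satisfies no Łojasiewicz inequality of power type at $0$.

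## 3. O-minimality of parameter-dependent Gaussian probabilities in the semialgebraic case

### 3.1. Quasianalytic classes in one variable

We consider germs at the origin of analytic functions $f(\tau,u)$, where $\tau>0$ and $u$ is a possibly empty tuple of complex variables. They are holomorphic in $u$ and have an asymptotic expansion in powers of $\tau$, uniformly in $u$. We write $\hat f\in\mathbb C[[\tau,u]]$ for the expansion and put $\bar f(\tau,u)=\overline{f(\tau,\bar u)}$. *Flat* means $O(\tau^N)$ for all $N$.

**DEFINITION 3.1.** A class of such germs is *stable* if it contains the convergent power series and is closed under the following operations:

1. substituting members that vanish at the origin for $u$;
2. solving $f=0$ for $u_j$, when $f(0,0)=0\ne\partial_{u_j}f(0,0)$;
3. forming $(f-f|_{\tau=0})/\tau$ and $(f-f|_{u_j=0})/u_j$.

It is *quasianalytic* if every flat member depending on $\tau$ alone is zero.

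A stable class is closed under sums and products, and under division by $\tau$ or $u_j$ whenever the quotient is bounded.

A function on a sector with vertex $\tau=0$ is *$k$-small* if it is $O(\exp(-c|\tau|^{-k}))$ for some $c>0$, uniformly in $u$. A *$k$-cochain* on a compact set $I$ of directions is a finite family of bounded holomorphic functions, on open sectors whose directions cover $I$, with $k$-small differences on overlaps. Sectors may be shrunk as long as they cover $I$. We use two classical results [15, 16].

* *Ramis–Sibuya theorem.* The members of a $1$-cochain on the whole circle have a common asymptotic expansion, uniformly in $u$. They are $1$-small if this expansion is zero.
* *Relative and ordinary Watson lemmas.* On a closed arc of length $\pi/k$, a $k$-small $(k+1)$-cochain is $(k+1)$-small, and a single $k$-small function is zero.

For $|\theta|<\pi/2$, let $I_0$ be the circle and let $I_k=\{\vartheta\mid |k\vartheta-\theta|\le\pi/2\}$ for $k\ge1$. These arcs decrease and contain $0$. Write $f\in\mathcal Q_\theta$ if, for some $q\ge1$, there are $(k+1)$-cochains $C_k$ on $I_k$, $0\le k\le q$, such that $C_k-C_{k-1}$ is $k$-small on $I_k$ and $C_q$ is a single function extending $f$. One may increase $q$ by repeating $C_q$. Let $\mathcal Q_\pm$ consist of the germs lying in $\mathcal Q_\theta$ for all sufficiently small $\pm\theta>0$.

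**LEMMA 3.2.** *The classes $\mathcal Q_+$ and $\mathcal Q_-$ are stable and quasianalytic.*

*Proof.* By the Ramis–Sibuya theorem, all members of all $C_k$ have the same expansion. The operations of Definition 3.1 can therefore be applied to each member. After shrinking the domain of $u$, they are Lipschitz for the supremum norm in $u$, up to a factor $1/|\tau|$. So they preserve $k$-small differences.

If $f$ is flat, then $C_0$ is $1$-small. If $C_{k-1}$ is $k$-small, so is $C_k$, which is then $(k+1)$-small by the relative Watson lemma. Finally $C_q$ is $q$-small, hence zero. ∎

Let $\mathcal P$ be the set of complex polynomials in $1/\tau$ with no constant term and positive leading coefficient. We order real polynomials by their values for small $\tau>0$. A *term with exponent* $\omega\in\mathcal P$ is a function
$$c\,\tau^\alpha(\log\tau)^l e^{-\omega(\tau)},\qquad c,\alpha\in\mathbb C,\quad l\in\mathbb N .$$
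For a stable class $\mathcal R$ and $\Omega\subseteq\mathcal P$, let $\mathcal R[\Omega]$ consist of the germs $F(\tau,u,E)$, where $F(\tau,u,w)\in\mathcal R$ and $E$ is a finite tuple of terms with exponents in $\Omega$. This class is stable. Indeed, we apply each operation to $F$, and for the quotient by $\tau$ we use
$$F(\tau,u,w)-F(0,u,0)=\tau F_0+\sum_j w_jF_j,\qquad F_j\in\mathcal R,\tag{3.1}$$
together with the fact that $E_j/\tau$ is a term.

Now let $u$ be absent and expand $F(\tau,E)=\sum_\nu F_\nu(\tau)E^\nu$. Here $F_\nu\in\mathcal R$ and $|F_\nu|\le C^{1+|\nu|}$ on a common interval. By Dickson's lemma, the real parts of the exponents of the $E^\nu$ are well ordered, and each occurs finitely often. Collecting equal exponents gives
$$F(\tau,E)=F(\tau,0)+\sum_\omega a_\omega(\tau)e^{-\omega(\tau)}.\tag{3.2}$$
Each $a_\omega$ is a finite sum $\sum\tau^\alpha(\log\tau)^lg_{\alpha,l}$, with $g_{\alpha,l}\in\mathcal R$ and distinct $\alpha$ incongruent modulo $\mathbb Z$. Its formal expansion $\hat a_\omega$ is determined by $\hat F$ and $E$. If $\mathcal R$ is quasianalytic, then $\hat a_\omega=0$ implies $a_\omega=0$ on the whole interval.

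**LEMMA 3.3.** *Let $\Omega_1,\Omega_2\subseteq\mathcal P$ be disjoint and closed under addition. For $j=1,2$, let $F^j$ belong to a quasianalytic stable class, let $F^j(\tau,0)=0$, and let $E^j$ be a tuple of terms with exponents in $\Omega_j$. If $F^1(\tau,E^1)=F^2(\tau,E^2)$, then all $\hat a_\omega$ vanish on both sides. In particular, both sides are zero.*

*Proof.* Otherwise, let $\rho$ be the least real part of an exponent with $\hat a_\omega\ne0$. The groups in (3.2) with smaller real part vanish. The indices $\nu$ with larger real part lie above finitely many minimal ones, so they contribute $e^{-\rho}$ times a flat function. Consequently, the finite sum
$$\sum_{\operatorname{Re}\omega=\rho}\pm\, a_\omega e^{-i\operatorname{Im}\omega}$$
is flat. Its polynomials $\operatorname{Im}\omega$ are distinct, since $\Omega_1\cap\Omega_2=\emptyset$.

Divide by the largest $\tau^{\operatorname{Re}\alpha}|\log\tau|^l$ occurring in these $\hat a_\omega$, and put $\lambda=1/\tau$. We obtain a nonempty finite sum
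$$S(\lambda)=\sum_jc_je^{i(p_j(\lambda)+\beta_j\log\lambda)}\longrightarrow0\qquad(\lambda\to\infty).$$
Here $c_j\ne0$, the $p_j$ are real polynomials without constant term, $\beta_j\in\mathbb R$, and the pairs $(p_j,\beta_j)$ are distinct. The mixed terms of $\int_1^T|S|^2\,d\lambda/\lambda$ stay bounded, by integration by parts if the two polynomials differ and by direct computation otherwise. The integral is thus $\sum|c_j|^2\log T+O(1)$, which contradicts $S\to0$. ∎

Put $\mathcal P_+=\{\omega\in\mathcal P\mid\operatorname{Im}\omega>0\}$ and
$$\mathcal D=\mathcal Q_+[\mathcal P_+]\cap\mathcal Q_-[\mathcal P\setminus\mathcal P_+].$$

**COROLLARY 3.4.** *The class $\mathcal D$ and its conjugate $\overline{\mathcal D}$ are stable and quasianalytic.*

*Proof.* An intersection of stable classes is stable. If $f\in\mathcal D$ is flat, then $F(\tau,0)$ is flat in both of its representations, hence zero by Lemma 3.2. Lemma 3.3 gives $f=0$. ∎

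We need a class that is also closed under conjugation. A *moving term* is a term with real exponent $\omega$, multiplied by a polynomial in $\kappa$ that vanishes at $\kappa=0$. Let $\mathcal K$ consist of the germs $F(\tau,u,E(\tfrac12))$, where $E(\kappa)$ is a tuple of moving terms, $F\in\mathcal D$, and some $G\in\overline{\mathcal D}$ satisfies
$$\hat G=\hat F,\qquad F(\tau,u,E(\kappa+1))=G(\tau,u,E(\kappa))\quad\text{for each }\kappa\in\mathbb R.\tag{3.3}$$

**LEMMA 3.5.** *The class $\mathcal K$ is stable, quasianalytic, and closed under conjugation.*

*Proof.* Apply the operations of Definition 3.1 to $F$ and $G$ simultaneously, using (3.1) for the quotient by $\tau$. This preserves (3.3), so $\mathcal K$ is stable. The triple $(\bar G,\bar F,\overline{E(-\kappa)})$ also satisfies (3.3), and it represents the conjugate germ.

Let $f=F(\tau,E(\frac12))$ be flat. Then $F(\tau,0)=G(\tau,0)=0$ by Corollary 3.4. The formal coefficients $\hat a_\omega(\kappa)$ of $F(\tau,E(\kappa))$ and $G(\tau,E(\kappa))$ coincide. They are polynomials in $\kappa$ and vanish at $\kappa=0$. Suppose they all vanish at an integer $j$. Then $G(\tau,E(j))=0$, so $F(\tau,E(j+1))=0$. Lemma 3.3, with $F^2=0$, shows that they vanish at $j+1$. Hence they vanish identically, and $f=0$. ∎

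### 3.2. Germs in several variables and their zeros

Let $\zeta=(t,y)\in[0,\infty)^a\times\mathbb R^b$. An *open face* is obtained by prescribing which $t_i$ are zero and which are positive. An *arc* is a tuple $\gamma\in(\tau\mathbb R[[\tau]])^{a+b}$ each of whose $t$-components is zero or has positive leading coefficient. Put
$$\gamma^N(\tau,u)=\gamma_{\le N}(\tau)+\tau^Nu,$$
where $\gamma_{\le N}$ is the truncation to degree $N$, and where we set $u_i=0$ for the zero $t$-components.

**DEFINITION 3.6.** $\mathcal A_{a,b}$ is the set of real $C^\infty$ germs $f(t,y)$ at $0$ such that every partial derivative $\partial^\beta f$, including $f$, has two properties. It is analytic on each open face near $0$. For every arc $\gamma$ and all large $N$, the function $\partial^\beta f\circ\gamma^N$ agrees for real $u$ with a member of $\mathcal K$.

This is an algebra containing the real convergent series. It is closed under derivatives and under inversion of *units*, that is, germs with $f(0)\ne0$. A *substitution* is a map $\Pi(t',y')=(t,y)$ with components in $\mathcal A_{a',b'}$ and $\Pi(0)=0$, each of whose $t$-components is zero or a monomial in $t'$ times a positive unit.

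**LEMMA 3.7.** *The algebras $\mathcal A_{a,b}$ have the following properties.*

1. *They are closed under substitutions.*
2. *They are closed under solving $f=0$ for $y_b$, when $f(0)=0\ne\partial_{y_b}f(0)$.*
3. *If the Taylor series $\hat f$ is zero, then $f=0$.*
4. *If $\zeta_i$ divides $\hat f$, then $f/\zeta_i\in\mathcal A_{a,b}$.*

*Proof.* The chain rule and the implicit function theorem give the required smoothness and analyticity in statements 1 and 2, so we check arcs.

1\. For an arc $\delta$, the series $\gamma=\hat\Pi(\delta)$ is an arc. Take $N$ and then $M>N$ large. We have $\Pi\circ\delta^M=\gamma_{\le N}+O(\tau^{N+1})$, and the $t$-components that are formally zero vanish identically. Division by $\tau^N$ gives $\Pi\circ\delta^M=\gamma^N(\tau,g)$ with $g$ a tuple in $\mathcal K$ vanishing at the origin. Stability and the chain rule finish the argument.

2\. Let $g$ be the solution, $\delta$ an arc in the other variables, and $\gamma=(\delta,\hat g(\delta))$. Then $\tau^{-N}f\circ\gamma^N$ lies in $\mathcal K$ and equals $df(0)u$ at $\tau=0$. Solving for the last component of $u$ shows that $g\circ\delta^N\in\mathcal K$. The same substitution handles the derivatives of $g$, which are polynomials in $1/\partial_{y_b}f$ and the derivatives of $f$ along the graph.

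3\. On each ray from $0$, the function $f$ is flat and belongs to $\mathcal K$. So it vanishes near $0$ on the ray, and by analyticity on the whole part of the ray in a fixed box.

4\. Statements 1 and 3 give $f|_{\zeta_i=0}=0$, so $f/\zeta_i$ is smooth. On the hyperplane $\zeta_i=0$ we have $\partial^\beta(f/\zeta_i)=\partial^\beta\partial_if/(\beta_i+1)$. This settles the faces and arcs lying in a hyperplane $t_i=0$, and analyticity on the other faces is clear. On any other arc, $\zeta_i\circ\gamma^N$ is $\tau^Nu_i$ or a power of $\tau$ times a unit. Since $\zeta_i^{|\beta|+1}\partial^\beta(f/\zeta_i)\in\mathcal A_{a,b}$, we may divide in $\mathcal K$. ∎

Fix a nonprincipal ultrapower ${}^*\mathbb R$ over $\mathbb N$. Let $v$ be its natural valuation, with value group $\Gamma$. Thus $v(w)\ge0$ means that $w$ is finite, and $v(w)>0$ that it is infinitesimal. Germs can be evaluated at *small points*, meaning points with infinitesimal coordinates and $t\ge0$. The following monomialization lemma is proved in the appendix. Its second part is a form of the classical rectilinearization theorem.

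**LEMMA 3.8.**

1. *Given finitely many $f_j\in\mathcal A_{a,b}$ and a small point $\zeta$, there are a substitution $\Pi$ and a small point $\zeta'$ with $\Pi(\zeta')=\zeta$ such that each $f_j\circ\Pi$ is zero or a monomial times a unit.*
2. *Given finitely many globally subanalytic functions $g_j$ on $\mathbb R^n$ and $x\in{}^*\mathbb R^n$, there are an analytic map $\Psi:(0,\varepsilon)^d\to\mathbb R^n$ and a small point $t^*>0$ with $\Psi(t^*)=x$ and $d\Psi(t^*)$ injective, such that each $g_j\circ\Psi$ is zero, a monomial times a unit of $\mathbb R\{t\}$, or the reciprocal of such a product.*

**COROLLARY 3.9.** *Let $f_j$ and $\zeta$ be as in Lemma 3.8(1), and let $\ell:\Gamma\to\mathbb R$ be additive. There is $\eta_\ell\in{}^*\mathbb R^{a+b}$ such that $df_j(\zeta)\eta_\ell=0$ whenever $f_j(\zeta)=0$, while otherwise*
$$\frac{df_j(\zeta)\eta_\ell}{f_j(\zeta)}-\ell\big(v(f_j(\zeta))\big)\quad\text{is infinitesimal.}$$

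*Proof.* Take the image under $d\Pi(\zeta')$ of $\sum_{\zeta_i'\ne0}\ell(v(\zeta_i'))\,\zeta_i'\,\partial_i$. ∎

Let $\mathcal E_d$ be the real algebra of germs on $(0,\varepsilon)^d$ generated by $\mathcal A_{d,0}$, the functions $1/t_i$ and $\log t_i$, and all $e^\lambda$ with $\lambda\in\mathbb R\{t\}[1/t_i,\log t_i:i\le d]$.

**PROPOSITION 3.10.** *Let $d\ge1$. If $f_1,\dots,f_n\in\mathcal E_d$ vanish at a small point $t^*>0$, then their Jacobian at $t^*$ has rank less than $d$.*

*Proof.* List the pairs $(\log t_i,t_i)$ and the pairs $(\lambda,e^\lambda)$ occurring in the $f_j$, and let $H$ be the free abelian group on this list. Adding first entries and multiplying second ones assigns to each $h\in H$ a pair $(\lambda_h,w_h)$ with $w_h=e^{\lambda_h}$. Let $H_0$ be the subgroup on which $\lambda_h(t^*)$ is finite, and let $k$ be the rank of $H/H_0$. Then $k\ge1$, since $\log t_1^*$ is infinite. The values $v(w_h)$ at $t^*$ form a group of rank $k$.

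The infinite numbers $\lambda_h(t^*)$ have at most $k$ distinct valuations. Choose one of least order of magnitude, say $\lambda_*$. If $j\,v(\lambda_*)=v(w_h)$ for an integer $j\ne0$, then $\lambda_h-j\log|\lambda_*|$ is finite. So $\lambda_h$ is infinite and of smaller order than $\lambda_*$, which is impossible. Hence
$$v(\lambda_*)\text{ and the }v(w_h)\text{ generate a group of rank }k+1.\tag{3.4}$$

Introduce a new variable $y$ for each $\log t_i$, for each listed $e^\lambda$, and for $\lambda_h$ with $h$ in a basis of $H_0$. Write the quantity as $1/y$ if it is infinite at $t^*$, and as $c+y$ if it has standard part $c$. We get a small point $\zeta=(t^*,y^*)$ on the graph of a map $y(t)$.

In terms of $t$ and the first two kinds of new variables, all $f_j$, $\lambda_h$, and $w_h$ are quotients of members of $\mathcal A_{d,b}$ with denominators nonzero at $\zeta$. For $h$ in the basis of $H_0$, the quotients
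$$\lambda_h-(c_h+y_h),\qquad w_h-e^{c_h+y_h}\tag{3.5}$$
vanish at $\zeta$. Apply Corollary 3.9 to the numerators and denominators of (3.5), of the $f_j$, of $\lambda_*$, and of the listed $w_h$. Let $T$ be the ${}^*\mathbb R$-span of the vectors $\eta_\ell$. By (3.4), suitable choices of $\ell$ give a matrix of logarithmic derivatives infinitesimally close to the identity of order $k+1$. Thus $\dim T\ge k+1$.

The $df_j$ and the differentials of (3.5) vanish on $T$. Hence so do the forms $d\lambda_h-dw_h/w_h$ for $h\in H_0$. These forms are additive in $h$, so $k$ further linear conditions make them vanish for all $h\in H$. Some nonzero $\eta\in T$ satisfies these conditions. It is then tangent to the graph of $y(t)$. Its $t$-component is therefore nonzero and lies in the kernel of the Jacobian. ∎

### 3.3. Laplace integrals

A *pole* will mean the reciprocal of a nonconstant monomial in $t=(t_1,\dots,t_d)$ times a unit of $\mathbb C\{t\}$. A *configuration* is a finite set $\Sigma\ni0$ of germs whose nonzero differences are poles, together with a radius $r>0$. For small $\varepsilon$ and some $r_0\in(0,r)$, put
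$$Z=\{(t,s)\in\mathbb C^{d+1}\mid 0<|t_i|<\varepsilon,\ |s-\sigma(t)|>r_0\ \ \forall\sigma\in\Sigma\}.$$
We freely decrease $\varepsilon$ and move $r_0$ toward $r$.

**DEFINITION 3.11.** A *kernel* is a multivalued holomorphic function $W$ on $Z$ whose branches span a finite-dimensional space and which has moderate growth. The latter means that every branch chosen continuously along a continuous globally subanalytic map into $Z$ satisfies a bound
$$|W|\le C\big((1+|s|)/|t_1\cdots t_d|\big)^N.\tag{3.6}$$
A branch near $s=r$, $t>0$, is always distinguished. The kernel is *normalized* if that branch is holomorphic at $(t,s)=(0,r)$. Holomorphic parameters $u$ are allowed, with uniform bounds.

Derivatives of kernels are kernels, by Cauchy's estimates. We record two standard observations.

First, let a multivalued function with finitely many independent branches and moderate growth be defined on a punctured polydisc in $t$ times a simply connected domain in $s$. The loops around $t_i=0$ act on a basis of its branches by matrices $e^{2\pi iM_i}$ with commuting $M_i$. Multiplying the basis by $\prod t_i^{-M_i}$ makes it single valued, hence meromorphic. So there is a finite decomposition
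$$W=\sum t^\alpha(\log t)^l\,W_{\alpha,l},\qquad W_{\alpha,l}\text{ holomorphic at }t=0.\tag{3.7}$$
Each $W_{\alpha,l}$ is a combination of branches of $W$, with powers and logarithms of $t$ as coefficients. Near $s=r$, this decomposes a kernel into normalized kernels. It also shows that the integral of $e^{-s}W$ over a fixed compact path is a sum of convergent series times $t^\alpha(\log t)^l$.

We call a kernel *quasi-unipotent* if these loops, taken with $s-\sigma(t)$ fixed and of modulus $r$, have only roots of unity as eigenvalues, for every $\sigma\in\Sigma$. In that case the $\alpha$ are rational, and the $W_{\alpha,l}$ are again quasi-unipotent.

Second, *holomorphy across the coordinate hyperplanes propagates*. Allow $t_i=0$ in the definition of $Z$, reading $\sigma=\infty$ where $1/\sigma=0$. A branch holomorphic at a point of this larger set continues along every path on which the set of vanishing $t_i$ is constant. Indeed, it remains single valued around these hyperplanes, and its negative Laurent coefficients vanish by the identity theorem.

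A configuration is *real* if, for $t>0$, each $\operatorname{Im}\sigma$ is zero or a pole. Let $A_1<\dots<A_q$ be its positive real members. For a word $\pi\in\{\uparrow,\downarrow\}^q$, let $\Gamma_\pi(t)$ follow the real axis from $r$ to $+\infty$, passing $A_k$ on the upper or lower semicircle of radius $r$ according to the $k$th letter. Put
$$J_\pi(t)=\int_{\Gamma_\pi(t)}e^{-s}W(t,s)\,ds\qquad(t>0).$$
We write $J_\uparrow$ and $J_\downarrow$ for the two constant words.

**LEMMA 3.12.** *Let $W$ be a normalized kernel for a real configuration. Then $J_\pi$ is analytic for $t>0$ and extends smoothly to $[0,\varepsilon)^d$. Its derivative $\partial^\beta J_\pi$ is the integral belonging to $\partial_t^\beta W$. On $t_i=0$, this derivative is the integral belonging to $\partial_t^\beta W|_{t_i=0}$, which is a normalized kernel in $d-1$ variables. The new real configuration consists of the $\sigma$ that remain finite, and $\pi$ is truncated accordingly.*

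*Proof.* Locally in $t>0$ the path can be kept fixed. With (3.6), this gives analyticity and differentiation under the integral.

Let $s\in\Gamma_\pi(t)$ and $\delta=c(1+|s|)^{-2}$, with $c>0$ small. The functions $1/\sigma$, $\sigma\ne0$, are Lipschitz. Hence the part of the path ending at $s$ stays at distance greater than $r_0$ from every $\sigma(t')$, for all complex $t'$ with $\|t'-t\|_\infty\le\delta$. By propagation, $W(\cdot,s)$ is holomorphic on this polydisc.

In each coordinate, one of the circles of radius $\delta$ or $\delta/3$ about $t_i$ stays at distance at least $\delta/3$ from zero. Apply (3.6) on the product of these circles, with $t$ and $s$ varying. Cauchy's formula gives
$$|\partial_t^\beta W(t,s)|\le C_\beta(1+|s|)^{N_\beta}\qquad(s\in\Gamma_\pi(t)),$$
uniformly in $t$. So all derivatives of $J_\pi$ are bounded, and $J_\pi$ extends smoothly.

As $t_i\to0$, the $A_k$ that escape form a final segment of the list. Dominated convergence gives the asserted boundary values. By propagation, the restricted function continues along all paths in its own domain $Z$. Its branches are restrictions of branches of $\partial_t^\beta W$, so they span a finite-dimensional space. To obtain (3.6), increase $r_0$ slightly and use the maximum principle on the disc
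$$|t_i|\le c\Big(\prod_{j\ne i}|t_j|\big/(1+|s|)\Big)^{N'}.$$
For small $c$ and large $N'$, this disc lies in the original $Z$ apart from its center. ∎

**LEMMA 3.13.** *Let $W(\tau,u,s)$ be a normalized kernel with $d=1$. The germs*
$$R_\pm(\tau,u)=\int_r^{r+e^{i\theta}\infty}e^{-s}W(\tau,u,s)\,ds$$
*do not depend on the sufficiently small $\pm\theta>0$, and $R_\pm\in\mathcal Q_\pm$.*

*Proof.* Each nonzero $\sigma$ satisfies $\sigma\sim c_\sigma\tau^{-k}$ for some $k\ge1$. Let $q\ge1$ bound these orders. Choose $\theta_0\in(0,\pi/2)$ such that no $\arg c_\sigma$ lies in $[-\theta_0,\theta_0]\setminus\{0\}$, and let $0<|\theta|<\theta_0$. Independence of $\theta$ follows from Cauchy's theorem.

Take $\delta>0$ small. For small complex $\tau$, the excluded discs of order $k$ lie in the band $2\delta<|s\tau^k|<1/\delta$. Within that band they miss the *gate*
$$|\arg s+k\arg\tau-\theta|<\delta .$$
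Regard the arguments as real variables, and consider all $(\tau,s)$ with $|s|\ge r$ that lie in a gate or outside the bands $1,\dots,q$. This set is simply connected. Indeed, for given $(|\tau|,\arg\tau,|s|)$ the allowed values of $\arg s$ form an interval, and these intervals admit a continuous selection. Thus $W$ has a branch on the set.

For $|s\tau|\le\delta$, this branch is single valued and holomorphic at $\tau=0$, by propagation. On bounded ranges of the arguments it satisfies $|W|\le C|s|^N$, uniformly in $\tau$. This follows from (3.6) when $|s\tau|\ge\delta$, and from the maximum principle in $\tau$ otherwise.

Fix $0\le k\le q$ and $\vartheta\in I_k$, and let $\arg\tau$ be close to $\vartheta$. Since $I_k\subseteq I_j$ for $j\le k$, each of the first $k$ gates meets the sector $|\arg s|\le\pi/2-\delta/2$. Within this sector, go from $r$ through these gates by radial segments and circular arcs. End at
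$$s=\delta(\tau e^{-i\vartheta})^{-k-1}\quad\text{if }k<q,\qquad s=+\infty\quad\text{if }k=q .$$
The integral of $e^{-s}W$ along this path is bounded and holomorphic in $(\tau,u)$. Finitely many choices of $\vartheta$ define a family $C_k$ on $I_k$.

For $k<q$, two members of $C_k$ differ by an integral over an arc of radius $\delta|\tau|^{-k-1}$ in the sector. This is $(k+1)$-small. For $k=q$ they agree. Likewise, $C_k-C_{k-1}$ is an integral over a path in the sector with $|s|\ge\delta|\tau|^{-k}$, so it is $k$-small. Finally, $C_q=R_\pm$ for $\tau>0$. Hence $R_\pm\in\mathcal Q_\theta$. ∎

**LEMMA 3.14.** *If, in addition, the configuration in Lemma 3.13 is real, then $J_\uparrow\in\mathcal D$, $J_\downarrow\in\overline{\mathcal D}$, and $\hat J_\uparrow=\hat J_\downarrow$.*

*Proof.* Take $\theta\ne0$ small enough for all translated configurations $\Sigma-\sigma$, and then take $\tau>0$ small. Consider the region between $\Gamma_\uparrow$ and the ray $r+e^{i\theta}\mathbb R_+$. For $\theta>0$, it contains exactly the discs whose centers have polar part in $\mathcal P_+$. For $\theta<0$, it contains exactly those with polar part in $\mathcal P\setminus\mathcal P_+$.

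Enlarge these discs to radius $r$ and cut the region along the rays $\sigma+r+e^{i\theta}\mathbb R_+$. The cuts meet no other disc or cut, because no difference of centers has limiting direction $\theta$. By Cauchy's theorem, $J_\uparrow-R_\pm$ is a sum over these centers. Each contributes a circle integral and two integrals along its cut.

Translate by $\sigma$, apply (3.7), and use Lemma 3.13 for the cuts. Each contribution becomes a finite sum of members of $\mathcal Q_\pm$ times terms whose exponent is the polar part of $\sigma$. Thus $J_\uparrow\in\mathcal D$. The argument for $J_\downarrow$ is symmetric. The two paths agree until $|s|\ge c/\tau$, so $J_\uparrow-J_\downarrow$ is flat by (3.6). ∎

**PROPOSITION 3.15.** *For a quasi-unipotent kernel with a real configuration, the real and imaginary parts of $J_\uparrow$ belong to $\mathcal E_d$.*

*Proof.* We first construct a median integral for an arbitrary normalized kernel. On the vector space spanned by the words of length at most $q$, define
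$$\mathsf N\pi=\sum_{j=0}^{q-|\pi|-1}\pi\downarrow^j(\downarrow-\uparrow).$$
This operator is nilpotent. Let $T_\uparrow\pi$ and $T_\downarrow\pi$ be the integrals $J$ for the word $\pi$ completed to length $q$ by $\uparrow$ and $\downarrow$, respectively. Telescoping gives $T_\downarrow=T_\uparrow(1+\mathsf N)$. For the empty word $\emptyset$, the binomial series yields
$$(1+\mathsf N)^\kappa\emptyset=\emptyset+\sum_{|\pi|<q}p_\pi(\kappa)\,\pi(\downarrow-\uparrow).$$
The polynomials $p_\pi$ vanish at $0$ and do not depend on $q$. Put $J^\kappa=T_\uparrow(1+\mathsf N)^\kappa\emptyset$. Then
$$
\begin{aligned}
J^\kappa&=J_\uparrow+\sum_\pi p_\pi(\kappa)\,T_\uparrow\big(\pi(\downarrow-\uparrow)\big),\\
J^{\kappa+1}&=J_\downarrow+\sum_\pi p_\pi(\kappa)\,T_\downarrow\big(\pi(\downarrow-\uparrow)\big).
\end{aligned}\tag{3.8}
$$
If $|\pi|=k-1$, the two paths in a summand coincide up to $A_k-r$. What remains are two semicircles and two paths starting at $A_k+r$. By (3.7),
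$$T_\bullet\big(\pi(\downarrow-\uparrow)\big)=e^{-A_k}\sum_{\alpha,l}t^\alpha(\log t)^l\big(b_{\alpha,l}+J_\bullet[W_{\alpha,l}]\big),\qquad\bullet\in\{\uparrow,\downarrow\}.\tag{3.9}$$
Here $b_{\alpha,l}\in\mathbb C\{t\}$, and $J_\bullet[W_{\alpha,l}]$ is the integral of a normalized kernel for $\Sigma-A_k$. Neither $b_{\alpha,l}$ nor $W_{\alpha,l}$ depends on $\bullet$.

We claim that the real and imaginary parts of $J^{1/2}$ lie in $\mathcal A_{d,0}$. Smoothness and analyticity follow from Lemma 3.12. That lemma also shows that derivatives of $J^{1/2}$, and their restrictions to faces, are median integrals again: the summands of (3.8) belonging to an escaping $A_k$ restrict to zero. It therefore suffices to test $J^{1/2}$ itself on an arc $\gamma$ with no zero component.

For large $N$, the centers $\sigma(\gamma^N(\tau,u))$ move by $O(\tau)$ as $u$ varies. So $W(\gamma^N(\tau,u),s)$ is a normalized kernel for the real configuration $\Sigma(\gamma^N(\tau,0))$. Apply (3.8), (3.9), and Lemma 3.14 to this kernel. They give
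$$J^\kappa=F(\tau,u,E(\kappa)),\qquad J^{\kappa+1}=G(\tau,u,E(\kappa)),$$
with moving terms $E$, with $F\in\mathcal D$ and $G\in\overline{\mathcal D}$ affine in their last arguments, and with $\hat F=\hat G$. Thus $J^{1/2}\circ\gamma^N\in\mathcal K$. Closure under conjugation proves the claim.

Now let the kernel be quasi-unipotent, and use induction on $q$. By (3.7) we may assume that it is normalized. The first line of (3.8), at $\kappa=1/2$, expresses $J_\uparrow$ through $J^{1/2}$ and the functions (3.9). These involve quasi-unipotent kernels with fewer positive real centers. Their factors $e^{-A_k}t^\alpha(\log t)^l$ belong to $\mathcal E_d$, since $A_k$ and $\alpha$ are real. ∎

### 3.4. The main result

Besides the integration theorem of [7], we need two known results.

**(P) Volumes are periods.** Let $V(w)$ be the volume of a bounded set $B_w\subset\mathbb R^m$ that depends semialgebraically on $w$. There is a nonzero real polynomial $\Delta$ such that $V$ is analytic on each component of the real set $\{\Delta\ne0\}$ and continues from there to a multivalued function on the complex set $\{\Delta\neq0\}$. This function and its derivatives have the following properties.

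* Their branches span finite-dimensional spaces.
* On a simply connected semialgebraic set, each branch is $O((1+\|w\|+1/|\Delta(w)|)^N)$ for some $N$.
* Along any meromorphic map of a punctured disc into $\{\Delta\ne0\}$, the eigenvalues of the monodromy are roots of unity.

Indeed, for generic $w$ the boundary of $B_w$ lies in an algebraic hypersurface $Y_w$. By semialgebraic triviality, $V$ is piecewise the integral of $dz$ over a locally constant class in $H_m(\mathbb C^m,Y_w)$. So (P) is the regularity and monodromy theorem for such periods [8, 12, 17].

The growth bound also holds along continuous globally subanalytic maps. To see this, triangulate the target semialgebraically and note that the preimage of each simplex has finitely many components.

**(L) Lion's criterion** [14], which builds on [28]. Let $\mathcal F_n$, $n\ge1$, be algebras of real analytic functions on $\mathbb R^n$ containing the polynomials. Suppose that they are closed under partial derivatives, composition with affine maps, and inversion of functions without zeros. If every system of $n$ functions from $\mathcal F_n$ has finitely many nondegenerate zeros, for all $n$, then these functions generate an o-minimal structure.

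**THEOREM 3.16.** *There is an o-minimal structure containing $\mathbb R_{\mathrm{an,exp}}$ in which all of the following functions are definable:*
$$I(x)=\int_{A_x}e^{-h(x,z)}\,dz,\qquad x\in\mathbb R^n.$$
*Here $n$ and $m$ are arbitrary, $A\subseteq\mathbb R^n\times\mathbb R^m$ and $h:A\to[0,\infty)$ are semialgebraic, and the sets $\{z\in A_x\mid h(x,z)\le s\}$ are bounded for all $x$ and $s$. In particular, the function $\varphi$ in (1.1) is definable whenever $g$ is semialgebraic and $\xi$ is Gaussian.*

*Proof.* We have $I(x)=\int_0^\infty e^{-s}V(x,s)\,ds$, where $V$ is the volume of the sublevel set. Take $\Delta(x,s)$ from (P), squarefree and divisible by $s$.

*Step 1: reduction to analytic functions.* Partition $\mathbb R^n$ into Nash cells, that is, cells which are analytic and semialgebraic. We arrange that, on each open cell $C$, the leading coefficient $\Delta_0$ and the discriminant of $\Delta$ in $s$ have no zeros. The roots $\sigma_j(x)$ then have Nash real and imaginary parts. We also arrange that the order relations among the functions $\operatorname{Re}\sigma_j\pm1$ are constant on $C$. Cells of lower dimension are parametrized by Nash maps and treated by induction on $n$.

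The points $s\ge0$ within distance $1$ of some $\operatorname{Re}\sigma_j$ form finitely many intervals of bounded length. On such an interval, with left endpoint $a$, the factor $e^{-(s-a)}$ is globally subanalytic. By [7], its contribution to $I$ is definable in $\mathbb R_{\mathrm{an,exp}}$. The remaining contributions have the form
$$L(x)=\int_{a(x)}^{b(x)}e^{-s}V(x,s)\,ds,\qquad \operatorname{dist}(\operatorname{Re}\sigma_j,[a,b])\ge1\quad\forall j,\tag{3.10}$$
where $a$ is Nash and $b$ is Nash or $+\infty$. They are analytic on $C$. Fix a Nash diffeomorphism $\nu:\mathbb R^n\to C$.

Let $(\mathcal F_n)$ be the smallest family with the closure properties in (L) that contains $\exp$, all globally subanalytic analytic functions on the spaces $\mathbb R^n$, and all $L\circ\nu$ arising from all data $(A,h)$. The structure it generates contains $\mathbb R_{\mathrm{an,exp}}$ and defines every $I$. It remains to verify the finiteness condition in (L).

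*Step 2: a chart at a nonstandard zero.* Suppose that a square system $f$ has infinitely many nondegenerate zeros. Then it has one in ${}^*\mathbb R^n\setminus\mathbb R^n$, say $x^*$. After clearing denominators, $f$ is polynomial in derivatives of finitely many generators composed with affine maps. For each occurring $L$, let $X$ be the corresponding composition of $\nu$ with an affine map. A derivative of (3.10) is a polynomial in Nash functions, $e^{-a}$, $e^{-b}$, derivatives of $V$ at the endpoints, and integrals (3.10) with $V$ replaced by a derivative.

Apply Lemma 3.8(2) at $x^*$ to all globally subanalytic functions in these expressions. For each $L$, include also the following functions, evaluated at $X$:

* the coordinates and $\Delta_0$;
* the real and imaginary parts of $a$, $b$, $\sigma_j$, $\operatorname{Re}\sigma_j$, and of their pairwise differences;
* the quotient of the real by the imaginary part of each difference, set to zero where undefined.

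We obtain $\Psi$ and $t^*$, with $d\ge1$ because $x^*$ is nonstandard. In the variables $t$, each of these differences is holomorphic or a pole, and so is each $\operatorname{Im}\sigma_j$. We show next that the components of $f\circ\Psi$ belong to $\mathcal E_d$. This is clear for the subanalytic functions and their exponentials, so consider the ingredients coming from $L$.

*Step 3: the integrals in this chart.* Let $\tilde V$ be a derivative of $V$, possibly of order zero. The factorization $\Delta=\Delta_0\prod(s-\sigma_j)$ extends to complex $t$ in a punctured polydisc. There $|\Delta_0|\ge c|t_1\cdots t_d|^N$.

By (P), (3.7), and the distance condition in (3.10), the endpoint values of $\tilde V$ belong to $\mathcal E_d$. So does the integral if $b-a$ is holomorphic.

Otherwise, group $a$, $b$ (if finite), and the $\sigma_j$ into classes with holomorphic differences. Choose a center in each class, taking $a$ and $b$ for their own classes and a real center whenever the imaginary part is holomorphic. Choose $r$ so that every root is within $r-1$ of its center. After translation by $a$ or $b$, the centers form a real configuration. By (P), $\tilde V$ gives a quasi-unipotent kernel for it.

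No real center lies strictly between $a$ and $b$. The upper path from $a+r$ therefore follows the axis to $b-r$, passes over $b$, and continues as the upper path from $b+r$. Consequently,
$$\int_a^be^{-s}\tilde V\,ds=e^{-a}J_\uparrow^{(a)}-e^{-b}J_\uparrow^{(b)}+B .$$
Here $B$ is a signed sum of integrals over $[a,a+r]$, $[b-r,b]$, and the semicircle over $b$. Terms involving $b$ are absent if $b=\infty$. By (3.7) and Proposition 3.15, the real part of each summand lies in $\mathcal E_d$.

Thus $f\circ\Psi$ has components in $\mathcal E_d$ and vanishes at $t^*$. Its Jacobian there has rank $d$, since $df(x^*)$ is invertible and $d\Psi(t^*)$ is injective. This contradicts Proposition 3.10, and (L) applies.

For the last assertion, write $\xi$ as an affine image of a standard Gaussian vector and take $h=\|z\|^2/2$. ∎

## 4. Selected applications

From now on, definability refers to the structure of Theorem 3.16.

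### 4.1. Gaussian distributions

Consider
$$\varphi(x)=\mathbb P\big(g(x,\xi,y)\le0\ \ \forall y\in Y(x)\big),\qquad\xi\sim\mathcal N(\mu(x),S(x)),\tag{4.1}$$
where $g$, $Y$, $\mu$, and $S$ are semialgebraic. The index set $Y(x)$ may be finite or infinite, and the covariance $S(x)$ may be singular.

**PROPOSITION 4.1.** *The function (4.1) is definable. Let $X\subseteq\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R$ be semialgebraic, and put $M(p)=\{x\in X\mid\varphi(x)\ge p\}$. Then the following hold.*

1. *The sets $M(p)$, $p\in[0,1]$, have finitely many homeomorphism types and a uniformly bounded number of connected components.*
2. *For each $k$, the optimal value $p\mapsto\inf_{M(p)}c$ is $C^k$ at all but finitely many of the points where it is finite.*
3. *If $\varphi$ is locally Lipschitz on an open semialgebraic set $U$, then it is semismooth there and has finitely many Clarke critical values. In particular, there is $p^*<1$ such that*
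$$0\notin\partial\varphi(x)\qquad\text{for all }x\in U\text{ with }p^*<\varphi(x)<1 .$$

*Proof.* Write $\xi=\mu(x)+S(x)^{1/2}\xi_0$ with $\xi_0$ standard Gaussian. The event is semialgebraic in $(x,\xi_0)$ by the Tarski–Seidenberg theorem, so Theorem 3.16 applies. Statements 1 and 2 follow from definable triviality and cell decomposition [23]. Locally Lipschitz definable functions are semismooth [3] and have finitely many Clarke critical values [4]. ∎

Statement 3 provides the constraint qualification for the single inequality (1.1) at all sufficiently high levels below one. It requires neither convexity nor a compact set of decisions.

**PROPOSITION 4.2.** *Let the function (4.1) and the semialgebraic cost $c$ be $C^1$ on an open semialgebraic set $U$. Put $F=c+\lambda\max\{0,p-\varphi\}^2$, where $\lambda>0$. Let $(x_k)$ stay in a compact subset of $U$ and satisfy, for some $\kappa>0$,*
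$$F(x_k)-F(x_{k+1})\ge\kappa\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|,$$
*with $x_{k+1}=x_k$ whenever $F(x_{k+1})=F(x_k)$. Then $(x_k)$ has finite length and converges.*

*Proof.* We use the argument of [1]. Let $F^*=\lim F(x_k)$. If this value is attained, the sequence is eventually constant. Otherwise, apply Kurdyka's inequality [13] to the definable function $F$. It provides an increasing concave function $\psi$ with $\psi(0)=0$ and $\psi'(F-F^*)\|\nabla F\|\ge1$ wherever, on the compact set, $F-F^*$ is positive and small. For large $k$, concavity gives
$$\kappa\|x_{k+1}-x_k\|\le\psi(F(x_k)-F^*)-\psi(F(x_{k+1})-F^*).$$
Summing over $k$ proves the assertion. ∎

Gradient descent with the Armijo rule satisfies the two descent conditions. If $\xi\sim\mathcal N(0,R)$ is nondegenerate and $g(x,z)$ is a polynomial convex in $z$, then $\varphi$ is $C^1$ on $U=\{x\mid g(x,0)<0\}$ by [21, Theorem 3.10]. Both propositions then apply to the gradient given by the spherical formula of that paper.

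### 4.2. Gaussian-like distributions

The same conclusions hold when $\xi$ is a semialgebraic image of a Gaussian vector, because the transformation can be absorbed into $g$. This includes $\chi^2$, Wishart, and multivariate Student distributions with integer degrees of freedom, as well as exponential distributions. They also hold for finite mixtures of such laws, since finite sums of definable functions are definable. For a pure Student distribution the density is semialgebraic, and definability already follows from [7]. Theorem 3.16 allows Student, Gaussian, and $\chi^2$ components in the same constraint.

## 5. Concluding remarks

Gaussian probabilistic constraints with semialgebraic data can now be treated by any result whose hypothesis is definability in an o-minimal structure. Our proof is not effective: it bounds neither the number of components nor the threshold $p^*$ in Proposition 4.1.

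Semialgebraicity is needed in the proof to continue the volume function throughout the complex plane. The theorem therefore does not cover general subanalytic data, nor linear constraints with log-normal coefficients. These cases are left open.

## Appendix

*Proof of Lemma 3.8.* We use the following elementary substitutions, lifting the small point each time.

* Delete a coordinate that vanishes at the point, or replace $y_i$ by $\pm t$. This makes all coordinates positive $t$-variables.
* Replace $t_i$ by a power of itself, make a linear change of the $y_i$, or translate $y_b$ by a germ in the other variables that vanishes at $0$.
* Put $y_b=t^\alpha(c+y_b')$, if $y_b/t^\alpha$ is finite with standard part $c$.
* Make a *toric substitution*, which orders finitely many given monomials in positive $t$ by divisibility.

For the last one, subdivide the positive orthant into unimodular cones on which the linear forms given by the exponents are ordered. One cone contains $-\log t$. It gives an invertible monomial change of variables whose new coordinates are positive and finite at the point. Write those which are not infinitesimal as $c+y$ with $c>0$.

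Vanishing coordinates are deleted as soon as they appear. Every step then has injective differential at the point. Apart from deletions, every step preserves the number of variables and takes nonzero germs to nonzero germs.

*Statement 1.* We use induction on $a+b$. If a coordinate is ever deleted, the induction hypothesis finishes the proof, so assume that this does not happen. By Lemma 3.7, factors of a monomial times a unit have the same form. It thus suffices to treat the product $f$ of the nonzero $f_j$.

The series $\hat f$ has finitely many minimal $t$-exponents. Order them by a toric substitution, and repeat this whenever $a$ decreases. Eventually the substitution is purely monomial, and $f=t^\alpha g$ with $\hat g(0,y)\ne0$. If $g$ is a unit, we are done. Otherwise, after a linear change, $g$ has finite order $e$ along the last coordinate axis. Call that coordinate $y$ and the others $\zeta'$.

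We prove by induction on $e$ that every product $h(\zeta')g(\zeta',y)$ can be monomialized. For $e=0$, apply the outer induction to $h$. For $e\ge1$, translate $y$ by the solution of $\partial_y^{e-1}g=0$. Lemma 3.7 gives
$$g=Uy^e+\sum_{i=2}^ea_i(\zeta')y^{e-i},\qquad U(0)\ne0,\quad a_i(0)=0 .$$
By the outer induction, make $h$ and the nonzero $a_i$ monomials in positive variables times units. If all $a_i$ vanish, we are done. Otherwise, power and toric substitutions make each nonzero $a_i$ equal to $(t^{\alpha_i})^i$ times a unit, with the $\alpha_i$ ordered componentwise. Let $\alpha\ne0$ be the least of them.

If $y/t^\alpha$ is finite at the point, put $y=t^\alpha(c+y')$. Then $g=t^{e\alpha}g'$, where $g'(0,y')$ is a polynomial of degree $e$ in $c+y'$. Its coefficient of degree $e-1$ is zero, and some lower coefficient is not. It therefore has no root of multiplicity $e$, and the inner induction applies.

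If $y/t^\alpha$ is infinite, regard $\pm y$ as a $t$-variable and order it with $t^\alpha$ by a toric substitution. Then $t^\alpha/y$ is a germ vanishing at $0$, so $g$ is $y^e$ times a unit. This proves statement 1.

*Statement 2.* The preceding proof works equally within convergent power series. By [24], each $g_j$ is given piecewise by expressions built from restricted analytic functions, field operations, and roots. The pieces are described by signs of such expressions.

Start from $x_i=c_i+y_i$ or $x_i=1/y_i$. Treat all subexpressions in turn, keeping the coordinates positive. Expressions already treated retain the asserted form under later substitutions, and their signs are constant on $(0,\varepsilon)^d$.

A toric substitution brings a Laurent monomial times a unit into the asserted form. This handles products and reciprocals. For a sum, first apply statement 1 to its numerator. For a root, use a power substitution. For an analytic function restricted to a cube $[-1,1]^k$, first treat $1\pm$ each argument. This decides whether the arguments lie in the cube. If they do, the composite is a convergent series, and statement 1 applies. If they do not, it is zero. ∎
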